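# Normally Admissible Stratifications of Polynomial Size for Discretized One-Sided Lipschitz Polyhedral Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** The trajectories of a polyhedral differential inclusion, discretized with $N$ time steps, form a finite union of polyhedra. Exact formulas for its Fréchet and limiting normal cones run over a stratification, and the known bound on the number of strata is exponential in $N$. We prove a polynomial bound under the following assumptions: the inclusion is one-sided Lipschitz, discontinuous terms are treated implicitly, the coefficients are analytic in time, the mesh is uniform, and the horizon and a polytope of initial states and parameters are fixed. For rational polynomial data, membership in both cones is then decidable in polynomial time. The degree of the polynomial depends on the system and is not explicit. The proof rests on a mesh-independent bound for the number of mode changes of the scheme.

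Without the one-sided condition, membership in the limiting cone is NP-complete for a fixed planar inclusion. For general polyhedral recursions in dimension three it is $\Sigma_2^p$-complete. We also confirm a belief of Adam, Červinka and Pištěk: even in the tractable class, a semialgebraic adjoint system for the Fréchet cone may need costates of dimension proportional to $N$.

**Keywords** Union of polyhedral sets · Normally admissible stratification · Limiting normal cone · Time stepping · Sweeping process · Computational complexity

**Mathematics Subject Classifications (2020)** 49J53 · 90C33 · 34A60 · 65L20 · 68Q25

## 1 Introduction

Optimization problems governed by sweeping processes, complementarity systems or friction laws are usually discretized in time. The feasible set then has the form

$$\Gamma=\{(x_0,\dots,x_N)\in\mathbb R^{K(N+1)}\mid x_0\in X_0,\ x_n\in\Lambda^n(x_{n-1}),\ n=1,\dots,N\}.\tag{1}$$

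It is a finite union of polyhedra whenever $X_0$ and the graphs of the $\Lambda^n$ are. B-stationarity and M-stationarity are statements about the Fréchet and limiting normal cones to $\Gamma$. Calculus rules estimate these cones by adjoint systems, see for example [9], but in general they do not give the cones exactly.

Adam, Červinka and Pištěk [3], building on Henrion and Outrata [11], obtained exact formulas in terms of a normally admissible stratification. For (1) they stratify each graph and use the sequences of strata that are realized by a trajectory. This raises two questions.

1. How many such sequences are there? The a priori bound is exponential in $N$, so the formulas are useful on fine meshes only if the true number is much smaller.
2. Can the enumeration be replaced by a stagewise formula? In [3, Remark 3] the authors refute the most natural candidate and express the conviction that nothing similar exists.

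We answer the first question for the schemes

$$\frac{x_n-x_{n-1}}h\in\Phi\big(x_n,f(nh,x_{n-1},x_n)\big),\qquad h=T/N.$$

Here $\Phi$ is polyhedral and one-sided Lipschitz in the sense of (3) below, and $f$ is affine in the states with coefficients analytic in time. The class contains the catching-up algorithm over a fixed polyhedron, the implicit Euler scheme for passive linear complementarity systems, and friction laws with state-dependent thresholds. Finitely many unknown parameters may be included among the states. Controls chosen freely at every step are not covered.

Our main result, Theorem 2, says that if $\Phi$, $f$, $T$ and a polytope $X_0$ are fixed, then the number of strata is polynomial in $N$. For rational polynomial data, the exact normal cones can be computed in polynomial time. No nondegeneracy, transversality or constraint qualification is needed. We know of no earlier subexponential bound for such schemes.

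Behind this is Theorem 1: on a uniform mesh, a bounded discrete trajectory changes its mode at most $c(1+T)$ times, with $c$ independent of the step size. That theorem also allows nonlinear analytic data. Bounds on switchings have a long history for exact solutions [7, 10, 16, 17, 18]. They do not transfer to discrete trajectories, whose switchings may be caused by the discretization error alone.

The second question is answered in Proposition 3. For a system in $\mathbb R^3$ from the above class, every semialgebraic stagewise description of the Fréchet normal cone at the origin needs costates of dimension at least $\lfloor N/2\rfloor-1$.

The paper is organized as follows. Section 2 proves the two theorems. Section 3 compares them with earlier work and contains the lower bounds. Section 4 treats parameter identification and a delamination model.

A multifunction is *polyhedral* if its graph is a finite union of convex polyhedra. We write $\hat{\mathrm N}_\Gamma$ and $\mathrm N_\Gamma$ for the Fréchet and limiting normal cones, and $\operatorname{cl}$ and $\operatorname{aff}$ for closure and affine hull. Signs take the values $-1,0,1$, while $\operatorname{Sgn}$ is the subdifferential of the absolute value. Norms are Euclidean. The letter $C$ denotes constants that do not depend on the step size or on the trajectory.

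## 2 Main result

We begin by recalling the framework of [3].

**Definition 1** A finite partition $\{\Gamma_s\}$ of $\Gamma$ into nonempty, relatively open convex sets with polyhedral closures is a *normally admissible stratification* if $\Gamma_s\cap\operatorname{cl}\Gamma_i\ne\emptyset$ implies $\Gamma_s\subset\operatorname{cl}\Gamma_i$. We put $I(s)=\{i\mid\Gamma_s\subset\operatorname{cl}\Gamma_i\}$.

By [3, Theorems 1 and 2, Corollary 1], the cones $\hat{\mathrm N}_\Gamma(x)$ and $\mathrm N_{\operatorname{cl}\Gamma_i}(x)$, $i\in I(s)$, do not depend on the choice of $x\in\Gamma_s$. Moreover, for $\bar x\in\Gamma_{\bar s}$,

$$\begin{gathered}\hat{\mathrm N}_\Gamma(\Gamma_s)=\bigcap_{i\in I(s)}\mathrm N_{\operatorname{cl}\Gamma_i}(\Gamma_s),\qquad \mathrm N_\Gamma(\bar x)=\bigcup_{s\in I(\bar s)}\hat{\mathrm N}_\Gamma(\Gamma_s),\\ \operatorname{gph}\mathrm N_\Gamma=\bigcup_s\big(\operatorname{cl}\Gamma_s\times\hat{\mathrm N}_\Gamma(\Gamma_s)\big).\end{gathered}\tag{2}$$

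Given a finite set $\mathcal H$ of affine functions, a *cell* is a nonempty set obtained by prescribing the sign of each of them. A point lies in the closure of a cell $\sigma$ if and only if every $\ell\in\mathcal H$ either vanishes at that point or has there the sign that it has on $\sigma$. If a closed set is a union of cells, these cells form a normally admissible stratification of it [3, proof of Lemma 1].

Throughout this section, $\Phi:\mathbb R^K\times\mathbb R^d\rightrightarrows\mathbb R^K$ is polyhedral, and we write $y=(x,p)$ for its argument. We assume that, for some $\rho\ge0$,

$$\langle v-v',x-x'\rangle\le\rho\,\|x-x'\|\,\|y-y'\|\quad\text{whenever } v\in\Phi(y),\ v'\in\Phi(y').\tag{3}$$

We require neither maximality nor convexity of the values.

**Example 1** Condition (3) holds for $\Phi(x,p)=g(p)-M(x)$ if $g$ is continuous and piecewise affine and $M$ is polyhedral and monotone. One may take for $M$ the normal cone mapping of a convex polyhedron. One may also take
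$$M(x)=\{-Ax-B\lambda\mid 0\le\lambda\perp Ex+F\lambda\ge0\},$$
provided that the passivity inequality $\langle x,Ax+B\lambda\rangle\le\langle\lambda,Ex+F\lambda\rangle$ holds for all $x,\lambda$. The scalar friction law $\Phi(x,p)=-\max\{p,0\}\operatorname{Sgn}(x)$ satisfies (3) with $\rho=1$. The class is closed under sums and Cartesian products.

Let $\psi:\mathbb R^K\times\mathbb R^K\to\mathbb R^d$ be real analytic and put $Y(x',x)=(x,\psi(x',x))$. A *trajectory* with step $h>0$ is a sequence $x_0,\dots,x_N$ such that

$$v_n:=\frac{x_n-x_{n-1}}h\in\Phi(y_n),\qquad y_n:=Y(x_{n-1},x_n),\qquad n=1,\dots,N.\tag{4}$$

Thus $\psi$ may be evaluated explicitly, implicitly or in between. Time can be included as a state with velocity one.

Write $\Phi$ as a union of finitely many multifunctions $P$ with convex polyhedral graphs. By Lemma A2, each $\operatorname{dom}P$ is a finite union of polyhedra on which the least-norm element of $P(y)$ is affine in $y$. A finite set $\mathcal H$ of affine functions of $y$ is *adapted* if all these polyhedra are unions of its cells. Every finite set can be enlarged to an adapted one.

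Fix an adapted $\mathcal H$. A *label* is a pair $a=(P_a,\sigma_a)$ consisting of one of the multifunctions and a cell contained in its domain. Let $m_a$ be an affine map such that $m_a(y)$ is the least-norm element of $P_a(y)$ for all $y\in\operatorname{cl}\sigma_a$. Along each trajectory we choose labels $a_n$ with $y_n\in\sigma_{a_n}$ and $v_n\in P_{a_n}(y_n)$.

The first two lemmas describe $\Phi$ near a face shared by several cells. Let $\mathcal A$ be a nonempty set of labels such that
$$Q:=\bigcap_{a\in\mathcal A}\operatorname{cl}\sigma_a\neq\emptyset .$$
We use the following notation.

- $L$ is the linear space parallel to $\operatorname{aff}Q$.
- $\eta(y)$ is $y$ minus its orthogonal projection onto $\operatorname{aff}Q$.
- $L_0\subset\mathbb R^K$ consists of the $x$-components of the vectors in $L$.
- $\Pi$ is the orthogonal projector of $\mathbb R^K$ onto $L_0$.

A function $\ell\in\mathcal H$ is *tight* if it vanishes on $Q$. A function that is not tight is nonzero at some point of $Q$. It therefore has one and the same nonzero sign on all $\sigma_a$, $a\in\mathcal A$.

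**Lemma 1** *Let $a,b\in\mathcal A$, $\xi\in Q$, $u\in P_a(\xi)$ and $u'\in P_b(\xi)$. Then $\Pi u=\Pi u'$, and $\langle u-u',x-x'\rangle\le0$ for all $y=(x,p)\in\sigma_a$ and $y'=(x',p')\in\sigma_b$.*

*Proof* Take $l\in L$ with $x$-component $l_x$, and write $l=\lambda(q-q')$ with $q,q'\in Q$ and $\lambda\ge0$. For small $\theta>0$ put
$$y_\theta=\xi+\theta(y-\xi)+\theta\lambda(q-\xi),\qquad y'_\theta=\xi+\theta(y'-\xi)+\theta\lambda(q'-\xi).$$
The point $y_\theta$ is a convex combination of $\xi,y,q\in\operatorname{dom}P_a$. The same combination of $u$ with fixed elements of $P_a(y)$ and $P_a(q)$ gives $u_\theta\in P_a(y_\theta)$, and $u_\theta\to u$ as $\theta\downarrow0$. In the same way we find $u'_\theta\in P_b(y'_\theta)$ with $u'_\theta\to u'$.

Since $y_\theta-y'_\theta=\theta(y-y'+l)$, condition (3) yields $\langle u_\theta-u'_\theta,x-x'+l_x\rangle=O(\theta)$ as an upper bound. Hence $\langle u-u',x-x'+l_x\rangle\le0$. Both assertions follow because $l_x\in L_0$ is arbitrary. □

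Put $m^\parallel:=\Pi m_b$ for one fixed $b\in\mathcal A$, and $m_a^\perp:=(I-\Pi)m_a$ for $a\in\mathcal A$. By Lemma 1, $\Pi u=m^\parallel(\xi)$ whenever $a\in\mathcal A$, $\xi\in Q$ and $u\in P_a(\xi)$. The tangential velocity is thus common to all labels. The normal velocity obeys a dissipation inequality.

**Lemma 2** *If $a_{n-1},a_n\in\mathcal A$, then there are $\xi_n\in Q$ and $w_n\perp L_0$ such that*
$$\|y_n-\xi_n\|+\|v_n-m^\parallel(\xi_n)-w_n\|\le C\|\eta(y_n)\|,\tag{5}$$
$$\begin{aligned}&\|w_n-m^\perp_{a_n}(\xi_n)\|^2+\tfrac12\|w_n-m^\perp_{a_{n-1}}(\xi_n)\|^2\\&\qquad\le\|m^\perp_{a_{n-1}}(\xi_n)\|^2-\|m^\perp_{a_n}(\xi_n)\|^2+C\|\eta(y_n)\|^2.\end{aligned}\tag{6}$$

*Proof* The description of closures by signs shows that $\operatorname{cl}\sigma_{a_n}\cap\operatorname{aff}Q=Q$. Applying Lemma A1 twice, we find $\xi_n\in Q$ and then $u\in P_{a_n}(\xi_n)$ with $\|y_n-\xi_n\|+\|v_n-u\|\le C\|\eta(y_n)\|$. This gives (5) with $w_n=(I-\Pi)u$.

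Let $m=m_{a_n}(\xi_n)$ and $m'=m_{a_{n-1}}(\xi_n)$. Since $m$ is the least-norm element of the convex set $P_{a_n}(\xi_n)$,
$$\|u-m\|^2\le\|u\|^2-\|m\|^2 .$$
Lemma 1, applied with $y=y_n$ and $y'=y_{n-1}$, gives $\langle u-m',v_n\rangle\le0$. Therefore
$$\|u-m'\|^2+\|u\|^2-\|m'\|^2=2\langle u-m',u\rangle\le2\langle u-m',u-v_n\rangle\le\tfrac12\|u-m'\|^2+2\|u-v_n\|^2 .$$
Adding the two inequalities and using $\Pi u=\Pi m=\Pi m'$ gives (6). □

We shall argue by contradiction, using the following terminology. Fix $R>0$ and consider only trajectories with $\|x_n\|\le R$ for all $n$. A *switch* is an index $n$ such that $y_{n-1}$ and $y_n$ lie in different cells. A *segment* is a trajectory together with a block of consecutive indices $n_0,\dots,n_1$, where $n_0\ge2$. Its duration is $(n_1-n_0)h$, and its switches are those in $(n_0,n_1]$.

A *chattering family* is a sequence of segments whose durations tend to zero and whose numbers of switches tend to infinity. Along such a family $h\to0$. A *refinement* is a chattering family obtained by passing to a subsequence and shrinking the blocks. If every segment is cut into a bounded number of blocks, then keeping the block with the most switches gives a refinement.

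All limits and $o(\cdot)$ terms below are taken along the family, uniformly over the indices of each segment. A vector quantity $z_n$ is *settled* if either it is zero throughout the family, or it is nonzero throughout and
$$z_n/\|z_n\|\to e,\qquad\|z_n\|/\|z_{n-1}\|\to1$$
for some unit vector $e$. This property passes to refinements.

**Lemma 3** *Suppose that, along a chattering family, $(z_n-z_{n-1})/\mu_n\to\bar e\ne0$, where $\mu_n>0$ and $\mu_n/\mu_{n-1}\to1$. Then, along a refinement, $z_n$ is nonzero and settled, and $\mu_n/\|z_n\|\to0$.*

*Proof* We may assume $\|\bar e\|=1$. In all but finitely many segments, $\langle z_n,\bar e\rangle$ is strictly increasing. After a refinement it is therefore positive throughout or negative throughout.

Suppose it is positive. Let $n_0$ be the first index of a segment, and put $\tau_n=\sum_{j=n_0+1}^n\mu_j$ and $\hat z_n=z_{n_0}+\tau_n\bar e$. Then $\|\hat z_n\|>\tau_n$ and $\|z_n-\hat z_n\|\le o(1)\tau_n$. The directions of $\hat z_n$ move monotonically along a circular arc of length at most $\pi/2$.

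If the segment has $\kappa$ switches, cut this arc into $\lceil\sqrt\kappa\,\rceil$ equal parts and keep the block with the most switches. Then discard the initial part of that block containing half of its switches. The result is still a chattering family. Within each of its segments the direction of $z_n$ varies by $o(1)$, so it converges along a subsequence.

Moreover, $n-n_0\to\infty$ on the remaining indices. Together with $\mu_j/\mu_{j-1}\to1$, this gives $\tau_n/\mu_n\to\infty$. Hence $\mu_n/\|z_n\|\to0$, and consequently $\|z_n\|/\|z_{n-1}\|\to1$.

In the negative case, argue backward from the last index $n_1$, with $\tau_n=\sum_{j=n+1}^{n_1}\mu_j$ and $\hat z_n=z_{n_1}-\tau_n\bar e$. □

**Proposition 1** *For every adapted $\mathcal H$ and every $R>0$ there is $c$ such that each trajectory (4) with $\|x_n\|\le R$ for all $n$ has at most $c(1+Nh)$ switches.*

*Proof* It suffices to show that no chattering family exists. Indeed, segments of duration at most some $\delta>0$ then have boundedly many switches, and $\{2,\dots,N\}$ splits into at most $1+Nh/\delta$ such segments.

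Suppose that chattering families exist. Choose one for which the set $\mathcal A$ of labels occurring in its segments is as small as possible. Then **every refinement uses all labels of $\mathcal A$**. In particular, each label occurs in infinitely many segments. After deleting the first index of each segment, we also have $a_{n-1}\in\mathcal A$ for all remaining $n$.

*Step 1: localization.* Apply (3) to $v_n\in\Phi(y_n)$ and $m_{a_{n-1}}(y_{n-1})\in\Phi(y_{n-1})$. This gives
$$\|v_n\|\le\|m_{a_{n-1}}(y_{n-1})\|+\rho\|y_n-y_{n-1}\|\le C .$$
Since the durations tend to zero, we may assume that $x_{n-1},x_n\to\bar x$. The point $Y(\bar x,\bar x)$ lies in $\operatorname{cl}\sigma_a$ for every $a\in\mathcal A$. Thus $Q\ne\emptyset$ and Lemma 2 applies. Our aim is to settle $\eta(y_n)$.

*Step 2: a smooth comparison scheme.* By the analytic implicit function theorem, there are analytic maps $\alpha$ and $\tilde Y$, defined near $(0,\bar x)$, such that
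$$\tilde Y(h,x)=Y\big(x-h\alpha(h,x),x\big),\qquad\alpha(h,x)=m^\parallel\big(\tilde Y(h,x)\big).$$
For an analytic germ $G$ at $(0,\bar x)$, write $G_n=G(h,x_n)$ and define
$$DG(h,x)=\frac{G(h,x)-G\big(h,x-h\alpha(h,x)\big)}h .$$
The numerator vanishes at $h=0$, so $DG$ is again an analytic germ. Put $\delta_n=v_n-\alpha_n$. Since $x_{n-1}=x_n-hv_n$, we have
$$\|y_n-\tilde Y_n\|\le Ch\|\delta_n\|,\qquad\frac{G_n-G_{n-1}}h=(DG)_n+\big(\nabla_xG(0,\bar x)+o(1)\big)\delta_n .\tag{7}$$

Now define
$$E=\eta\circ\tilde Y,\qquad G^0=\big(E,\ DE,\ (m_a^\perp\circ\tilde Y)_{a\in\mathcal A}\big).$$
By (5) and (6),
$$\|w_n\|+\|v_n-m^\parallel(y_n)\|\le C\Big(\|\eta(y_n)\|+\sum_{a\in\mathcal A}\|m_a^\perp(y_n)\|\Big).$$
Replacing $y_n$ by $\tilde Y_n$ and using (7), we get $\|w_n\|+\|\delta_n\|\le C\|G^0_n\|+Ch\|\delta_n\|$. For small $h$, therefore,
$$\|w_n\|+\|\delta_n\|\le C\|G^0_n\|.\tag{8}$$

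*Step 3: $G_n^0$ is settled along a refinement.* Put $G^{j+1}=(G^j,DG^j)$. The ideals generated by the components of $G^0,G^1,\dots$ form an ascending chain, and the ring of analytic germs is Noetherian. Hence there is $J$ with $\|DG^J\|\le C\|G^J\|$ near $(0,\bar x)$. By (7) and (8),
$$\|G^J_n-G^J_{n-1}\|\le Ch\|G^J_n\| .$$
Let $\nu$ be the maximum of $\|G_n^J\|$ over a segment. Any two values of $G_n^J$ on that segment differ by at most $C\nu$ times its duration. Thus $G^J_n$ is settled along a subsequence.

We descend from $j+1$ to $j$. Suppose that $G_n^{j+1}$ is settled. If it is zero, so is $G_n^j$. Otherwise let $(e',e'')$ be its limit direction.

- If $e'\ne0$, then $G_n^j$ is settled after dropping finitely many segments.
- If $e'=0$, then (8) gives $\delta_n=o(\|G_n^{j+1}\|)$, since $G^0$ is a part of $G^j$. By (7), $(G^j_n-G^j_{n-1})/(h\|G^{j+1}_n\|)\to e''\ne0$. Lemma 3 settles $G^j_n$ along a refinement.

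After $J$ such steps, $G^0_n$ is settled.

*Step 4: $\eta(y_n)$ is settled along a refinement.* Put $r_n=\|G_n^0\|$. By (7) and (8),
$$y_n=\tilde Y_n+O(hr_n),\qquad\eta(y_n)=E_n+O(hr_n).\tag{9}$$
If $r_n$ vanishes throughout, so does $\eta(y_n)$. Otherwise let $(e_1,e_2,(\beta_a)_{a\in\mathcal A})$ be the limit direction of $G_n^0$. If $e_1\ne0$, then $\eta(y_n)/r_n\to e_1$ and the step is complete.

Suppose that $e_1=0$. Then $\eta(y_n)=o(r_n)$. By (5) and (9), $\xi_n=\tilde Y_n+o(r_n)$, so $m_a^\perp(\xi_n)/r_n\to\beta_a$ for each $a$. The vectors $w_n/r_n$ are bounded by (8). Dividing (6) by $r_n^2$ gives
$$\|w_n/r_n-\beta_{a_n}\|^2+\tfrac12\|w_n/r_n-\beta_{a_{n-1}}\|^2\le\|\beta_{a_{n-1}}\|^2-\|\beta_{a_n}\|^2+o(1).\tag{10}$$
The left side is at least $\frac13\|\beta_{a_n}-\beta_{a_{n-1}}\|^2$, and there are only finitely many vectors $\beta_a$. Hence, in all but finitely many segments, every change of $\beta_{a_n}$ strictly decreases its norm. Such a segment contains fewer than $|\mathcal A|$ changes.

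There is thus a refinement on which $\beta_{a_n}$ has a single value $\beta$. This refinement uses all labels, so $\beta_a=\beta$ for every $a\in\mathcal A$. Now (10) gives $w_n/r_n\to\beta$. By (5), also $\delta_n/r_n\to\beta$ and $(I-\Pi)v_n/r_n\to\beta$. Consequently, (7) yields
$$\frac{E_n-E_{n-1}}{hr_n}\to\bar e:=e_2+\nabla_xE(0,\bar x)\beta .$$

This limit is nonzero. If $\beta=0$, then $\bar e=e_2$ is a unit vector. If $\beta\neq0$, then $\|\bar e\|\ge\|\beta\|$, because
$$\|E_n-E_{n-1}\|=\operatorname{dist}(\tilde Y_n-\tilde Y_{n-1},L)\ge\operatorname{dist}(hv_n,L_0)=h\|(I-\Pi)v_n\|.$$
By Lemma 3, along a refinement $E_n$ is nonzero and settled, and $hr_n=o(\|E_n\|)$. By (9), $\eta(y_n)$ is settled as well.

*Step 5: contradiction.* If $\eta(y_n)=0$ throughout, then all tight functions vanish at $y_n$. The other functions have constant signs. Hence there are no switches, which is impossible.

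Otherwise $\eta(y_n)/\|\eta(y_n)\|\to e$, where $e\perp L$ is a unit vector. For a tight $\ell$ we have $\ell(y)=\langle\nabla\ell,\eta(y)\rangle$. If $\langle\nabla\ell,e\rangle\ne0$, then $\ell(y_n)$ eventually has the sign of $\langle\nabla\ell,e\rangle$. Every label occurs in infinitely many segments, so $\ell$ has this sign on every $\sigma_a$, $a\in\mathcal A$.

Take $\bar\xi$ in the relative interior of $Q$. Every function that is not tight is nonzero at $\bar\xi$. For small $\theta>0$ and each $a\in\mathcal A$, every $\ell\in\mathcal H$ therefore either vanishes at $\bar\xi+\theta e$ or has there its sign on $\sigma_a$. Thus $\bar\xi+\theta e\in Q$, which contradicts $e\perp L$. □

Proposition 1 controls the positions. Modes depend on the velocities too, and the next theorem includes them.

**Theorem 1** *Let $\Phi$ be polyhedral and satisfy (3). Let $\psi$ and $\chi:\mathbb R^{3K}\to\mathbb R$ be real analytic, and let $R>0$. There is a constant $c$ such that, for all $h>0$, all $N$ and every trajectory (4) with $\|x_n\|\le R$ for all $n$, the sequence*
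$$\operatorname{sgn}\chi(x_{n-1},x_n,v_n),\qquad n=1,\dots,N,$$
*changes its value at most $c(1+Nh)$ times.*

*Proof* Take an adapted $\mathcal H$ and a cell $\sigma\subset\operatorname{dom}\Phi$. Apply Lemma 1 to the set of all labels with cell $\sigma$, so that $Q=\operatorname{cl}\sigma$. Denote the resulting map $m^\parallel$ by $g_\sigma$. If $y_{n-1},y_n\in\sigma$, then $v_n\in L_0$, and hence $v_n=\Pi v_n=g_\sigma(y_n)$.

Append to $\psi$ the finitely many analytic functions
$$(x',x)\mapsto\chi\big(x',x,g_\sigma(Y(x',x))\big),$$
and let $\Phi$ ignore the new coordinates. Condition (3) and the trajectories are unchanged. Add the new coordinate functions to $\mathcal H$, which remains adapted. If $y_{n-1},y_n,y_{n+1}$ lie in one cell of the enlarged set, then $\chi$ has the same sign at steps $n$ and $n+1$. The assertion now follows from Proposition 1. □

We can now prove the main result. Let $f(t,x',x)\in\mathbb R^d$ be affine in $(x',x)$, with coefficients that are real analytic functions of $t\in\mathbb R$. Let $X_0\subset\mathbb R^K$ be a polytope and let $T>0$. With $h=T/N$, define
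$$\Gamma^N=\Big\{(x_0,\dots,x_N)\ \Big|\ x_0\in X_0,\ \ \frac{x_n-x_{n-1}}h\in\Phi\big(x_n,f(nh,x_{n-1},x_n)\big),\ n=1,\dots,N\Big\}.\tag{11}$$
This is a set of the form (1) with polyhedral $\Lambda^n$.

**Theorem 2** *Let $\Phi$ be polyhedral and satisfy (3), and fix $f$, $X_0$ and $T$ as above.*

*(a) There is $\gamma=\gamma(\Phi,f,X_0,T)$ such that, for every $N\ge2$, the set $\Gamma^N$ has a normally admissible stratification with at most $N^\gamma$ strata. In particular, $\operatorname{gph}\mathrm N_{\Gamma^N}$ is a union of at most $N^\gamma$ polyhedra.*

*(b) Suppose also that $\Phi$, $X_0$ and $T$ are rational and that the coefficients of $f$ are rational polynomials. Then the stratification, its index sets $I(s)$, and generators of the cones $\mathrm N_{\operatorname{cl}\Gamma_i}(\Gamma_s)$ in (2) can be computed in time polynomial in $N$. For rational $\bar x\in\Gamma^N$ and $x^*$, each of the relations $x^*\in\hat{\mathrm N}_{\Gamma^N}(\bar x)$ and $x^*\in\mathrm N_{\Gamma^N}(\bar x)$ can be decided in time polynomial in $N$ and the bit size of $(\bar x,x^*)$.*

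*Proof* We first bound the trajectories. If $\operatorname{gph}\Phi$ is empty there is nothing to prove. Otherwise fix $(x',p',v')\in\operatorname{gph}\Phi$ and put $b_n=1+\|x_n-x'\|$. Comparing $v_n$ with $v'$ in (3) gives
$$b_n-b_{n-1}\le Ch(b_n+b_{n-1}).$$
For $Ch\le\frac12$ it follows that $b_n\le(1+4Ch)b_{n-1}$. Thus, for all large $N$, every trajectory that starts in $X_0$ and has at most $N$ steps stays in a fixed ball. The finitely many remaining values of $N$ are absorbed by enlarging $\gamma$.

Let $\ell_1,\dots,\ell_q$ be the affine functions of $(x,p,v)$ that describe the polyhedra making up $\operatorname{gph}\Phi$. On $\mathbb R^{K(N+1)}$, consider the affine functions that describe the condition $x_0\in X_0$, together with
$$\ell_k\Big(x_n,\ f(nh,x_{n-1},x_n),\ \frac{x_n-x_{n-1}}h\Big),\qquad k\le q,\quad 1\le n\le N .\tag{12}$$
Call all these functions $g_j$. Membership in $\Gamma^N$ depends only on their signs. The cells contained in $\Gamma^N$ therefore form a normally admissible stratification, which we index by sign vectors $s=(s_j)$.

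Adjoin time to the state and replace $\Phi$ by $\{1\}\times\Phi$. This preserves (3) and puts the scheme in the form (4). Apply Theorem 1 to each of the $q$ functions in (12). Along a trajectory, their vector of signs changes at most $c'$ times, with $c'$ independent of $N$. The number of realized sign vectors $s$ is therefore at most
$$C\,(3^qN)^{c'+1}.\tag{13}$$
Together with (2), this proves (a).

For (b), note that (13) also bounds the number of sign patterns realized by the partial trajectories $(x_0,\dots,x_n)$, for each $n\le N$. List these patterns successively for $n=0,1,\dots,N$. Each pattern has at most $3^q$ candidate extensions, and each candidate is tested by one linear program of polynomial size. The algorithm does not need to know $c'$.

For listed sign vectors, $i\in I(s)$ holds exactly when $s_j\in\{0,i_j\}$ for all $j$. In that case
$$\mathrm N_{\operatorname{cl}\Gamma_i}(\Gamma_s)=\Big\{\sum_j\lambda_j\nabla g_j\ \Big|\ \lambda_js_j=0,\ \lambda_ji_j\le0\ \text{ for all }j\Big\}.\tag{14}$$
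By (2) and (14), each membership question reduces to polynomially many linear programs. □

**Remark 1** The exponent must depend on the system. Take $\Phi(x)=-(1,\dots,1)-\mathrm N_{\mathbb R^K_+}(x)$, $X_0=[0,1]^K$ and $T=1$. Each coordinate then obeys $x_n=\max\{x_0-nh,0\}$. The set $\Gamma^N$ has different normal spaces over the $N^K$ open cubes of the grid in $X_0$, so $\gamma\ge K$.

The horizon must be fixed as well. For $h=1$, the tent map is an explicit Euler step of a Lipschitz piecewise affine equation, and it produces $2^N$ affine pieces.

## 3 Relation to known results

We compare Theorem 1 with results in continuous time. We then return to the general sets (1) and to the stagewise formula discussed in [3].

### 3.1 Bounds on switchings in continuous time

Sussmann [18] bounded the number of switchings of continuous piecewise analytic vector fields. Finiteness results and uniform bounds for Lipschitz complementarity and piecewise affine systems are due to Shen and Pang [17], Çamlıbel, Pang and Shen [7], and Shen [16]. Han and Pang [10] treated a class of friction problems. Langlois, Onwunta and Darbon [14] exclude the accumulation of breakpoints for inclusions associated with linear and convex quadratic programs.

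Two ingredients of our proof have predecessors. Ascending chains of ideals generated by successive derivatives are a classical tool in this subject, cf. [18]; Step 3 uses a difference operator in place of the derivative. Inequality (6) is a localized discrete form of the decrease of speed along monotone flows [6]. The finitely many limit velocities of recurring active sets are also compared in [14].

For time stepping, convergence is well studied, see for example [8, 15]. Acary and Brogliato [2] showed that the implicit Euler scheme can reach a sliding surface and remain on it without chattering. We are not aware of an earlier mesh-independent bound on all mode changes. Such a bound cannot be deduced from convergence together with a bound for exact solutions, as the following example shows.

**Example 2** (a) The explicit Euler scheme for $\dot x\in-\operatorname{Sgn}(x)$ converges, and exact solutions switch at most once. Started at $h/2$, however, the scheme alternates between $h/2$ and $-h/2$. Here $\Phi(x,p)=-\operatorname{Sgn}(p)$ violates (3).

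(b) Theorem 1 fails on nonuniform meshes, even for an affine system. Take the state $(t,\varepsilon,w)$ and the discrete velocity $(1,0,t_n-t_{n-1}-\varepsilon)$. This is a consistent discretization of $\dot t=1$, $\dot\varepsilon=0$, $\dot w=-\varepsilon$, and it satisfies (3).

Start from $w_0=\varepsilon^2/2$ and repeat the step sizes $\frac\varepsilon2,\frac\varepsilon2,\frac\varepsilon2,\frac{3\varepsilon}2$. Then $w_n/\varepsilon^2$ runs periodically through $\frac14,0,-\frac14,\frac12$. The number of sign changes on $[0,1]$ is unbounded as $\varepsilon\downarrow0$, although the exact solution is affine in time.

### 3.2 General polyhedral recursions

The formulas of [3, 11] apply to every set (1) with polyhedral data. In that generality, Theorem 2 has no analogue. The free initial state is no departure from [3], since it can be produced by one extra step with a constant multifunction.

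**Proposition 2** *(a) Let $K=2$, $\Phi(r,w)=\{0\}\times\{-r,r\}$, $X_0=[-1,1]\times\{0\}$ and $T=1$. This $\Phi$ is Lipschitz in the Hausdorff metric. Every normally admissible stratification of the set (11) has at least $2^N$ strata, and deciding whether $x^*\in\mathrm N_{\Gamma^N}(0)$ is NP-complete.*

*(b) Let $K=3$, and let $X_0$ and the graphs of the $\Lambda^n$ in (1) be part of the input, given as lists of rational polyhedra. Deciding whether $x^*\in\mathrm N_\Gamma(\bar x)$ is $\Sigma_2^p$-complete.*

*Proof* (a) The set $\Gamma^N$ consists of $2^N$ line segments centered at the origin, one for each choice of signs in $w_n-w_{n-1}=\pm hr$. They lie on distinct lines, which gives the bound on the number of strata. The cone $\mathrm N_{\Gamma^N}(0)$ is the union of the orthogonal complements of these lines, so the problem is in NP. The functional $\sum_nu_n(w_n-w_{n-1})$ belongs to this cone if and only if $\sum_n\pm u_n=0$ for some choice of signs. This is the Partition problem.

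(b) Stratify $\Gamma$ by the cells of all the functions that describe the data. By (2), membership means that there is $s\in I(\bar s)$ such that $x^*$ lies in the cone (14) for all $i\in I(s)$. Sign vectors have polynomial length, and each of these conditions on given $s$ and $i$ is checked by linear programming. So the problem is in $\Sigma_2^p$.

For hardness we use Generalized Subset Sum, which is $\Sigma_2^p$-complete [4]. Given $u,w\in\mathbb Z^m$ and $\tau\in\mathbb Z$, it asks whether there is $\alpha\in\{0,1\}^m$ such that $\langle\alpha,u\rangle+\langle\beta,w\rangle\ne\tau$ for all $\beta\in\{0,1\}^m$. Call $(\alpha,\beta)$ a *hit* if equality holds.

Take states $(\omega,r,z)$, $X_0=\mathbb R_+^2\times\{0\}$ and $N=m+1$. For $n\le m$ put
$$\Lambda^n(\omega,r,z)=\big\{\big(2^{\alpha_n}\omega,\ r,\ z+(\alpha_nu_n+\beta_nw_n)r\big)\ \big|\ \alpha_n,\beta_n\in\{0,1\}\big\}.$$
Let $\Lambda^N(\omega,r,z)$ consist of the origin and, if $z=\tau r$, also of the point $(0,2r,0)$. Let $x^*$ be the functional $r_N-r_0$.

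Then $\Gamma$ is a union of cones, each parametrized linearly by $(\omega_0,r_0)\in\mathbb R_+^2$. Every pair $(\alpha,\beta)$ contributes a cone on which $x^*=-r_0$. Every hit contributes a further cone on which $x^*=r_0$. There are three kinds of points.

- If $r_0>0$, then $r_0$ can be moved in both directions within a cone, so $x^*$ is not a Fréchet normal.
- If $r_0=0$ and $\omega_0>0$, then the point determines $\alpha$ and lies in exactly the cones with this $\alpha$. So $x^*$ is a Fréchet normal if and only if no $(\alpha,\beta)$ with this $\alpha$ is a hit.
- At the origin, $x^*$ is a Fréchet normal if and only if there is no hit at all.

Hence $x^*\in\mathrm N_\Gamma(0)$ exactly when the answer to the given instance is affirmative. □

### 3.3 Stagewise formulas

To settle the question in [3, Remark 3], we must say what a formula of a similar kind is. We adopt a broad definition.

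**Definition 2** A set $\Omega\subset\mathbb R^{K(N+1)}$ has a *stagewise description with costate dimension $k$* if there are semialgebraic sets $S_0,\dots,S_N\subset\mathbb R^k\times\mathbb R^K\times\mathbb R^k$ such that
$$x^*\in\Omega\iff\exists\,q_0,\dots,q_{N+1}\in\mathbb R^k:\quad(q_n,x_n^*,q_{n+1})\in S_n\ \text{ for } n=0,\dots,N .$$

The sets $S_n$ may be nonconvex and arbitrarily complicated, and they may depend on $N$ and on all the data. Formula (37) of [3] is of this type with $k=K$. Every semialgebraic $\Omega$ has such a description with $k=K(N+1)$, so the order of growth in the next result is sharp. The splicing argument in its proof is standard in communication complexity, cf. [1].

**Proposition 3** *Let $\Gamma^N$, $N\ge4$, be the set (11) for the system*
$$\dot a=0,\qquad\dot b=0,\qquad\dot w=|a-t(1-t)b|,$$
*with $X_0=[-1,1]^2\times\{0\}$ and $T=1$. These data satisfy all assumptions of Theorem 2. Every stagewise description of $\hat{\mathrm N}_{\Gamma^N}(0)$ has costate dimension $k\ge\lfloor N/2\rfloor-1$.*

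*Proof* Here $\Phi(x,p)=\{(0,0,|p|)\}$ and $f=a-t(1-t)b$. Put $m=\lfloor N/2\rfloor-1$ and $\varphi_n(a,b)=|a-nh(1-nh)b|$. The functions $\varphi_1,\dots,\varphi_m$ have their kinks on distinct lines, so they are linearly independent. Also $\varphi_{N-n}=\varphi_n$.

For $u,u'\in\mathbb R^m$ consider the functional
$$x^*(u,u')=\sum_{n=1}^mu_n(w_n-w_{n-1})-\sum_{n=1}^mu'_n(w_{N-n}-w_{N-n-1}).$$
The first sum involves only stages $0,\dots,m$, and the second only later stages. On $\Gamma^N$ the functional equals $h\sum_{n}(u_n-u_n')\varphi_n(a,b)$. Near the origin $\Gamma^N$ is a cone. Hence $x^*(u,u')$ is a Fréchet normal at the origin if and only if this function of $(a,b)$ is nonpositive.

In particular, $x^*(u,u)$ is a normal for every $u$. Suppose that $x^*(u,u)$ and $x^*(u',u')$ admit costate sequences with the same $q_{m+1}$. Splicing the sequences shows that both $x^*(u,u')$ and $x^*(u',u)$ are normals. Then $\sum_n(u_n-u'_n)\varphi_n=0$, and so $u=u'$.

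Thus $q_{m+1}\mapsto u$ is a well-defined semialgebraic map from a subset of $\mathbb R^k$ onto $\mathbb R^m$. Semialgebraic maps do not increase dimension [5, Theorem 2.8.8]. Therefore $k\ge m$. □

## 4 Application to parameter identification

### 4.1 Theoretical background

Unknown constants that enter the model affinely can be treated as states with zero velocity, and $X_0$ then describes their admissible range. Examples are friction thresholds and the coefficients of a polynomial load of fixed degree. The discretized identification problem is
$$\text{minimize } J(x)\quad\text{subject to } x\in\Gamma^N.\tag{15}$$

**Corollary 1** *Let the assumptions of Theorem 2(b) hold, with $\Phi$, $f$, $X_0$ and $T$ fixed. Given a rational point $\bar x\in\Gamma^N$ and a rational gradient $\nabla J(\bar x)$, the conditions*
$$-\nabla J(\bar x)\in\hat{\mathrm N}_{\Gamma^N}(\bar x)\qquad\text{and}\qquad-\nabla J(\bar x)\in\mathrm N_{\Gamma^N}(\bar x)$$
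*can be tested in polynomial time. If $J$ is a rational convex quadratic function and (15) has a solution, then a global solution can be found in polynomial time.*

*Proof* The first assertion is Theorem 2(b). For the second, minimize $J$ over the closure of each stratum. These are polynomially many convex quadratic programs, and each is solvable in polynomial time [13]. □

### 4.2 Example

In the delamination model of [3, Section 4.2], the state $\theta_n$ of an adhesive obeys
$$z_n\in\mathrm N_{[0,\theta_{n-1}]}(\theta_n),\qquad\theta_0=1 .$$
With the forces $z_n$ left free, the stratification found there has at least $3^N$ strata [3, Lemma 7].

In an identification problem, the forces are generated by the rest of the system. Suppose that they follow a viscous law
$$z_n=p_n-\varepsilon\,\frac{\theta_n-\theta_{n-1}}h$$
with a fixed $\varepsilon>0$ and a driving force $p_n$. Then $\theta_n$ is the projection of $\theta_{n-1}+hp_n/\varepsilon$ onto $[0,\theta_{n-1}]$. Since $\theta_{n-1}\ge0$, this is equivalent to
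$$\frac{\theta_n-\theta_{n-1}}h\in\frac1\varepsilon\min\{p_n,0\}-\mathrm N_{\mathbb R_+}(\theta_n).$$

The dependence of the interval on the previous state has disappeared, and the right side has the form considered in Example 1. Any fixed number of such adhesive points may be coupled with further states governed by the laws of that example.

If the driving forces are affine in the states and analytic in time, Theorem 2 applies. Only polynomially many strata then remain, including the degenerate ones with $\theta_{n-1}=\theta_n=0$.

If the forces are nonlinear analytic functions of the states, the feasible set need not be polyhedral. Theorem 1 and the count (13) still show that trajectories in a fixed ball, on a fixed horizon, realize only polynomially many sequences of modes.

## 5 Conclusion

For one-sided Lipschitz polyhedral inclusions with analytic coefficients, on a fixed horizon and with a fixed polytope of initial states, uniform mesh refinement increases the number of strata only polynomially. For rational polynomial data, the exact normal cone formulas of [3] therefore run in polynomial time. In general they cannot be replaced by a semialgebraic adjoint system of fixed dimension, and tractability can fail without the one-sided condition.

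The proof gives no explicit upper bound for $\gamma$, and finding one is the main remaining question. Polyhedra whose facets move independently are generally outside condition (3), as is the delamination law without viscosity.

## Appendix A: Auxiliary lemmas

**Lemma A1** (Hoffman [12]) *For every matrix $A$ there is $C$ such that*
$$\operatorname{dist}\big(z,\{z'\mid Az'\le b\}\big)\le C\|(Az-b)_+\|$$
*for all $z$ and all $b$ for which this set is nonempty. In particular, if $P$ has a convex polyhedral graph, then $\operatorname{dist}(v,P(y'))\le C\|y-y'\|$ for all $v\in P(y)$ and $y'\in\operatorname{dom}P$.*

**Lemma A2** *If $P$ has a convex polyhedral graph, then $\operatorname{dom}P$ is a finite union of polyhedra on each of which the least-norm element of $P(y)$ is an affine function of $y$.*

*Proof* Write $P(y)=\{v\mid Av\le b+By\}$. A point $v\in P(y)$ has least norm if and only if $-v$ is a nonnegative combination of the active rows of $A$. For a set $J$ of rows, consider the pairs $(y,v)\in\operatorname{gph}P$ at which the rows in $J$ are active and $-v$ lies in the cone generated by them. These pairs form a polyhedron, and the finitely many such polyhedra make up the graph of the least-norm map. A convex subset of the graph of a single-valued map is the graph of an affine map over its projection. □
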